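# LATENT DIMENSION OF WASSERSTEIN-STABLE PERMUTATION-INVARIANT FUNCTIONS: A SUBSAMPLING CHARACTERIZATION AND THE PRICE OF EXACT INVARIANCE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A set network compresses $N$ elements of $[0,1]^D$ into a latent vector. For Wasserstein-stable targets, the dimension of this vector can be made independent of $N$. However, the known bound is exponential in $D$ and does not distinguish easy targets from hard ones. We characterize the latent dimension of each individual target under uniform error. For every $N$, the least latent dimension over continuous pooling and recurrent networks of any depth agrees with the target's *subsample size*: the number of random elements on which it must be evaluated to estimate its value on the whole set. The agreement is up to a constant factor in the error and to factors polynomial in $D$ and in the ratio of stability constant to error. The lower bound rests on Gromov's waist inequality. The upper bound is attained by a ReLU recurrence whose state may depend on the input order, although its output is accurate for every order.

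We then show that this order dependence matters. Among models that serve all set sizes, every continuous recurrence with an exactly permutation-invariant state can be replaced by DeepSets of the same dimension, at an arbitrarily small cost in error. For some stochastic programs, these models and mean-pooling networks of any depth need dimension $\Omega(2^D)$ at constant error, while an order-dependent recurrence needs $\widetilde{\mathcal O}(D^6)$. The results bound latent dimension, not parameter count, and do not cover full self-attention.

## 1 INTRODUCTION

Most architectures for sets pass their input through a bottleneck of fixed dimension. DeepSets averages element features (Zaheer et al., 2017), PointNet takes their maximum (Qi et al., 2017), and induced set attention routes them through a few inducing points (Lee et al., 2019). To approximate arbitrary continuous targets, DeepSets needs a bottleneck that grows linearly with the set size $N$ (Wagstaff et al., 2022; Syed et al., 2026).

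Stability removes this growth. Suppose the target is $L_F$-Lipschitz in the Wasserstein-1 distance and an error $\tau$ is allowed. Zhou et al. (2026) showed that dimension $\mathcal O(\log N)$ suffices. Anonymous (2026), the starting point of this paper, obtained the $N$-independent bound $\lceil 3\sqrt D L_F/\tau\rceil^D$ with a soft histogram, and left its dependence on $D$ open.

That bound treats a plain expectation, which needs one coordinate, like the hardest stable target. It therefore cannot tell whether a given task, such as a stochastic program with high-dimensional scenarios, admits a narrow network. Nor does it tell whether another pooling operation, or more depth, would help. We ask: *which property of a stable target determines its latent dimension, and which architectures attain it?*

The answer is a statistical quantity that makes no reference to networks. Draw $S$ elements at random from the input set and evaluate the target on them. The subsample size is the least $S$ for which this estimate is accurate, in expectation, on every input. We prove three results, all for uniform error.

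▷ **Latent dimension and subsample size.** In Sec. 4, we show that the two quantities agree for every Wasserstein-stable target and every $N$. The agreement is up to a constant factor in $\tau$ and to factors polynomial in $D$ and $L_F/\tau$. The lower bound covers continuous pooling and recurrent networks of any depth, with elementwise maps of unlimited size. One recurrent pass attains the upper bound.

▷ **Optimality of mean pooling among invariant recurrences.** In Sec. 5.1, we consider continuous recurrences that serve all set sizes and have an exactly permutation-invariant state. None of them approximates a stable target better than DeepSets of the same dimension.

▷ **An exponential price for exact invariance.** In Sec. 5.2, we construct stochastic programs that separate the two kinds of model. To reach constant error at all set sizes, invariant recurrences and deep mean-pooling networks need dimension $\Omega(2^D)$. An order-dependent recurrence needs only $\widetilde{\mathcal O}(D^6)$.

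## 2 RELATED WORK

Earlier bounds on latent dimension concern the worst target in a class; see Table 1. An $N$-independent encoder based on covering numbers also appears in Chen & Wang (2023). Separations are known for particular targets. Zweig & Bruna (2022) separate DeepSets from pairwise models under analytic activations. Cohen-Karlik et al. (2020) separate DeepSets from recurrent networks in parameter count. Bhattacharyya (2026) derives finite-precision lower bounds from communication complexity. Levin & Chandrasekaran (2026) use sampling to obtain sketching and generalization rates across input sizes. We know of no earlier theorem showing that a narrow real-valued representation forces small subsamples to be accurate.

Table 1: Bounds on the latent dimension. The symbol $\approx$ has the meaning given in Theorem 4.1.

| Study | Target | Architecture | Latent dimension |
|---|---|---|---|
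| Dym & Gortler (2025) | Worst continuous | DeepSets | $\le 2DN+1$ |
| Syed et al. (2026) | Worst continuous | DeepSets | $\ge D(N-1)$ |
| Zhou et al. (2026) | Worst stable | DeepSets | $\mathcal O_{\tau,D}(\log N)$ |
| Anonymous (2026) | Worst stable | DeepSets | $\le\lceil 3\sqrt D L_F/\tau\rceil^D$ |
| This paper | **Each** stable target | Pooling and recurrence, any depth | $\approx$ **subsample size** |

Our lower bound combines the rectangle method of communication complexity with the waist inequality of Gromov (2003). Real-valued communication was studied by Abelson (1980) for smooth protocols and exact computation. We assume only continuity and allow approximation.

Our upper bound uses a deterministic streaming summary as a tool. The classical merge-and-reduce summaries for general query families grow polylogarithmically with $N$ (Bagchi et al., 2007; Karnin & Liberty, 2019). We avoid this growth by charging compression errors to a potential, as in the frequency summary of Misra & Gries (1982) and its analysis by Agarwal et al. (2013). Sparsity comes from random isolation (Mulmuley et al., 1987), in the exponential-shift form of Miller et al. (2013), together with Maurey's sampling argument (Pisier, 1981).

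Many replacements for the mean have been proposed, including learned commutative monoids (Ong & Veličković, 2022). Bueno & Hylton (2021) showed that max pooling cannot approximate nonconstant Wasserstein-continuous targets arbitrarily well over all set sizes. Theorem 5.1 treats every continuous invariant recurrence. It resembles the Darmois–Koopman–Pitman theorem on sufficient statistics (Koopman, 1936) and the reduction of turnstile algorithms to linear sketches (Li et al., 2014), but needs neither a statistical model nor deletions.

## 3 PROBLEM SETTING

### 3.1 STABLE TARGETS AND SUBSAMPLE SIZE

Let $\mathcal K=[0,1]^D$. An input $\mathbf x\in\mathcal K^N$ has empirical measure $\mu_{\mathbf x}=\frac1N\sum_i\delta_{x_i}$. We equip the probability measures $\mathcal P(\mathcal K)$ with the Wasserstein-1 distance $W_1$ for the Euclidean norm.

**Assumption 1** (Wasserstein stability). *The target $F:\mathcal P(\mathcal K)\to\mathbb R$ satisfies $|F(\mu)-F(\nu)|\le L_FW_1(\mu,\nu)$ for all $\mu,\nu$, where $L_F>0$.*

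Put $B=L_F\sqrt D$, which bounds the oscillation of $F$. The *error* of a predictor $h:\mathcal K^N\to\mathbb R$ is $\sup_{\mathbf x}|h(\mathbf x)-F(\mu_{\mathbf x})|$. The supremum includes all orderings of each set. We write $\widehat\mu_S$ for the empirical measure of $S$ independent draws from $\mu$.

**Definition 3.1** (Subsample size). *For $\tau>0$, let $S_F(N,\tau)$ be the least $S\ge1$ such that*
$$\mathbb E\,|F(\widehat\mu_S)-F(\mu)|\le\tau\qquad\text{for all }\mu=\mu_{\mathbf x},\ \mathbf x\in\mathcal K^N.$$

This counts elements within one set. It is not a number of labeled training sets.

### 3.2 ARCHITECTURES

A *recurrence* of dimension $m$ has a fixed initial state $z_0\in\mathbb R^m$ and computes
$$z_t=\Phi_t(z_{t-1},x_t),\qquad h(\mathbf x)=\rho_N(z_N).\tag{1}$$
The maps $\Phi_t$ are continuous, and the decoders $\rho_N$ are arbitrary. DeepSets, $h(\mathbf x)=\rho(\frac1N\sum_i\phi(x_i))$, is the case $\Phi_t(z,x)=(1-\frac1t)z+\frac1t\phi(x)$.

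A *stack* keeps a vector $y_i$ of any finite dimension for each element, starting from $y_i=x_i$. Its $j$-th layer has one of two forms.

- A *pooling layer* forms the sum, mean or coordinatewise maximum $w_j\in\mathbb R^{m_j}$ of continuous features of the $y_i$. It then replaces each $y_i$ by a continuous function of $(y_i,w_j)$.
- A *scan layer* runs a recurrence of dimension $m_j$ through the $y_i$, forward or backward, with final state $w_j$. It then replaces each $y_i$ by a continuous function of $y_i$ and the state at position $i$.

The output is any function of $(w_1,w_2,\dots)$, and the *total width* is $\sum_jm_j$. Stacks include deep equivariant DeepSets, PointNet and bidirectional state-space models. They also include linear and inducing-point attention, whose numerators and denominators are pooled features.

### 3.3 LATENT DIMENSION

Our lower bound uses only one property of these architectures.

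**Definition 3.2** (Latent dimension). *A predictor $h:\mathcal K^N\to\mathbb R$ has latent dimension at most $m$ if, for every splitting of $\{1,\dots,N\}$ into $T$ consecutive nonempty blocks, there is a continuous map $\pi:\mathcal K^N\to\mathbb R^{mT}$ such that*

1. *$h$ is constant on each fiber of $\pi$, and*
2. *each fiber of $\pi$ is a Cartesian product over the blocks.*

*Let $m_F(N,\tau)$ be the least $m\ge1$ for which some such predictor has error at most $\tau$.*

We call $\pi$ the *transcript*. For DeepSets, it lists the feature sum of each block.

**Proposition 3.3.** *A stack of total width $m$ has latent dimension at most $m$.*

The proof is in Appendix D.

## 4 MAIN RESULTS

Throughout, $F$ satisfies Assumption 1, $0<\varepsilon\le\frac12$, and $\Lambda=D\log(2/\varepsilon)$. The letters $C,c$ denote positive absolute constants.

**Theorem 4.1** (Latent dimension and subsample size). *For every $N\ge1$ and $\tau>0$,*
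$$m_F(N,\tau+\varepsilon B)\le C\varepsilon^{-2}\Lambda^4\,S_F(N,\tau),\qquad S_F(N,2\tau+\varepsilon B)\le C\varepsilon^{-6}\Lambda^2\,m_F(N,\tau).$$
*The first bound is attained by a recurrence.*

For $\tau\le B/2$, take $\varepsilon=\tau/B$. Then $m_F(N,2\tau)\le P\,S_F(N,\tau)$ and $S_F(N,3\tau)\le P\,m_F(N,\tau)$, where $P$ is polynomial in $D$ and $L_F/\tau$ and independent of $N$. The two quantities themselves can be exponential in $D$. We treat the two directions in turn.

### 4.1 FROM NARROW NETWORKS TO SMALL SUBSAMPLES

**Proposition 4.2.** *For each $m\ge1$ there is an integer $S\le C\varepsilon^{-3}\Lambda^2m$, depending only on $m,D,\varepsilon$, with the following property. If $N\ge10S/\varepsilon$ and $m_F(N,\tau)\le m$, then*
$$\mathbb E\,|F(\widehat\mu_S)-F(\mu)|\le2\tau+\varepsilon B\tag{2}$$
*for all $\mu=\mu_{\mathbf x}$ with $\mathbf x\in\mathcal K^N$. If $m_F(N,\tau)\le m$ for infinitely many $N$, then (2) holds for all $\mu\in\mathcal P(\mathcal K)$.*

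A real coordinate can hold arbitrarily many bits, so counting states gives no bound. Instead, we split the input into blocks of size $S$ and use the waist inequality to find one fiber of the transcript that lies close to a typical input. This fiber is a product, so the expected distance to it depends only on the marginal law of each block. It is therefore close both to a shuffled copy of the whole set and to one subsample repeated many times. The predictor is constant on the fiber, which forces the two target values together. Appendix A gives the proof.

### 4.2 FROM SMALL SUBSAMPLES TO NARROW NETWORKS

The converse uses mean pooling with one fixed nonlinearity applied after each update.

**Proposition 4.3.** *For each $S\ge1$ there are $m\le C\varepsilon^{-2}\Lambda^4S$ and ReLU networks $\phi:\mathcal K\to\mathbb R^m$, $R:\mathbb R^m\to\mathbb R^m$ and $\rho:\mathbb R^m\to\mathbb R$ such that the recurrence*
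$$z_0=0,\qquad z_t=R\big((1-\tfrac1t)z_{t-1}+\tfrac1t\phi(x_t)\big)\tag{3}$$
*satisfies $|\rho(z_N)-\mathbb EF(\widehat\mu_S)|\le\varepsilon B$ for all $N\ge1$ and $\mathbf x\in\mathcal K^N$, where $\mu=\mu_{\mathbf x}$.*

The recurrence is deterministic. Its state encodes a sparse soft histogram, and $R$ restores sparsity after each new element. Stability implies that $\mathbb EF(\widehat\mu_S)$ is controlled by $e^{\mathcal O(S\Lambda)}$ bounded linear tests, so only these tests need to be preserved. Appendix B gives the proof.

*Proof of Theorem 4.1.* The first bound follows from Propositions 4.3 and 3.3 with $S=S_F(N,\tau)$. For the second, take $m=m_F(N,\tau)$ and $S$ from Proposition 4.2, which settles the case $N\ge10S/\varepsilon$. Suppose $N<10S/\varepsilon$. By Cauchy–Schwarz, a measure with at most $N$ atoms satisfies $\mathbb E\,\mathrm{TV}(\widehat\mu_{S'},\mu)\le\frac12\sqrt{N/S'}$. Since $F$ is $B$-Lipschitz in total variation, $S'=\lceil N/\varepsilon^2\rceil\le20\varepsilon^{-3}S$ suffices. □

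Composing the two propositions bounds what can be gained from depth, from repeated passes, and from using a different network at each set size.

**Corollary 4.4.** *If $m_F(N,\tau)\le m$ for infinitely many $N$, then a single recurrence (3) of dimension at most $C\varepsilon^{-5}\Lambda^6m$ has error at most $2\tau+2\varepsilon B$ for every $N$.*

### 4.3 DISCUSSION

**Lipschitz stochastic programs have polynomial latent dimension.** Let $F(\mu)=\inf_{\theta\in\Theta}\int\ell(\theta,x)\,d\mu(x)$, where $\Theta\subseteq[0,1]^k$ is nonempty and $\ell$ is 1-Lipschitz in each argument. No convexity is assumed. For $\tau\le1$, Hoeffding's inequality on a $\tau/4$-net of $\Theta$ shows that $\mathcal O(kD\tau^{-2}\log(2k/\tau))$ draws give expected error at most $\tau$ for every $\mu$. By Proposition 4.3, a recurrence of dimension polynomial in $k$, $D$ and $1/\tau$ handles any number of scenarios.

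**Transport costs do not.** Let $F(\mu)=W_1(\mu,\mathrm{Unif}(\mathcal K))$, so that $B=\sqrt D$. A ball of radius $r\sqrt D$ has volume at most $(5r)^D$. Hence, if $S(5r)^D\le\frac12$, every measure with at most $S$ atoms has $F\ge r\sqrt D/2$. Apply (2) at the uniform measure, with $\tau=\varepsilon B$ and $r=7\varepsilon$. This gives
$$\sup_Nm_F(N,\varepsilon B)\ge c\,\varepsilon^3\Lambda^{-2}(35\varepsilon)^{-D}.$$
For this target and $\varepsilon<1/35$, no stack avoids exponential dependence on $D$.

**The factor 2 in (2) is necessary.** Truncate the previous target at $2\tau$, where $\tau=\sqrt D/40$. The constant predictor $\tau$ has error at most $\tau$. Yet the choice $r=1/10$ shows that every subsample of size at most $2^{D-1}$ has error $2\tau$ at the uniform measure.

## 5 THE PRICE OF EXACT INVARIANCE

The state of (3) may depend on the order of the elements. Call a recurrence (1) *invariant* if $z_N$ is a permutation-invariant function of $\mathbf x$ for every $N$. Examples are sum, mean, max and log-sum-exp pooling, their concatenations, and pooling by any continuous commutative associative operation on $\mathbb R^m$. We now ask whether invariant models can attain Theorem 4.1.

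### 5.1 OPTIMALITY OF MEAN POOLING

**Theorem 5.1.** *For every invariant recurrence of dimension $m$ there is a continuous $\phi:\mathcal K\to\mathbb R^m$ with the following property. Let $F$ be any $W_1$-continuous target for which some decoders $\rho_N$ give error at most $\tau$ for all $N$. Then for every $\tau'>\tau$ there is a continuous $\rho:\mathbb R^m\to\mathbb R$ with*
$$\sup_{\mu\in\mathcal P(\mathcal K)}\Big|F(\mu)-\rho\Big(\int\phi\,d\mu\Big)\Big|\le\tau'.$$

The encoder $\phi$ depends only on the recurrence. To construct it, we consider the bounded functions $u$ for which the state determines $\sum_iu(x_i)$. These functions turn out to be continuous, and they span at most $m$ dimensions modulo constants. Two applications of the Hahn–Banach theorem show that their means capture everything the state reveals about a continuous target. Appendices C.1 and C.2 give the proof.

### 5.2 AN EXPONENTIAL SEPARATION

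A *mean-pooling stack* is a stack with only mean-pooling layers, a continuous output map, and no map that depends on $N$.

**Theorem 5.2.** *For all sufficiently large $D$ there are 2-Lipschitz functions $a_1,\dots,a_{2^D}:\mathcal K\to[-1,1]$ such that $F(\mu)=\max_\theta\int a_\theta\,d\mu$ has the following properties.*

1. *A recurrence (3) of dimension $\mathcal O(D^6\log^4D)$ has error at most $1/10$ for all $N$.*
2. *Every invariant recurrence with error at most $1/10$ for all $N$ has dimension at least $c\,2^D$. The same bound holds for the total width of every mean-pooling stack with this error, at any depth.*

Appendix C.3 gives the proof. For these targets, the exponential dependence on $D$ comes from the architecture.

## 6 CONCLUSION

Up to the factors in Theorem 4.1, a Wasserstein-stable target has a narrow continuous representation precisely when small random subsamples estimate it. One recurrent pass attains this dimension. If a recurrence serves all set sizes and its state is exactly invariant, it does no better than mean pooling, which can need exponentially more coordinates.

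The results have four limitations. (i) The networks in Proposition 4.3 can be exponentially large or larger and use exact arithmetic, and we prove nothing about training them. (ii) The polynomial factors are not optimized, so we do not obtain sharp rates in $\tau$ at fixed $D$. (iii) The lower bounds concern uniform error, not population risk. (iv) Full self-attention has no fixed-width bottleneck and is not covered.

# APPENDIX

We use the normalized distances $d(x,y)=\|x-y\|/\sqrt D\le1$ and $W=W_1/\sqrt D\le\mathrm{TV}$, so $F$ is $B$-Lipschitz for $W$. For $S$-tuples, put $d(\mathbf y,\mathbf y')=\frac1S\sum_id(y_i,y_i')$. Sampling from an optimal coupling of $\mu$ and $\nu$ gives subsamples with
$$\mathbb E\,W(\widehat\mu_S,\widehat\nu_S)\le W(\mu,\nu).\tag{4}$$
Let $U_\eta=\{0,\frac1k,\dots,1\}^D$ with $k=\lceil1/\eta\rceil$. When $\eta$ is a fixed fraction of $\varepsilon$, we have $\log|U_\eta|\le C\Lambda$.

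## A PROOF OF THE LATENT-DIMENSION LOWER BOUND

We first transfer sampling from $\mu$ to Gaussian space, where the following theorem applies (Gromov, 2003; see Klartag, 2017, Theorem 1.1). Write $\gamma_a$ for the standard Gaussian measure on $\mathbb R^a$.

**Theorem A.1** (Gaussian waist inequality). *Let $1\le b\le a$. Every continuous map $\mathbb R^a\to\mathbb R^b$ has a fiber $Z$ such that, for all $r>0$,*
$$\gamma_a\{g:\operatorname{dist}(g,Z)\le r\}\ge\gamma_b\{g:\|g\|\le r\}.$$

Integrating the tails gives $\mathbb E\operatorname{dist}(g,Z)^2\le b$ for $g\sim\gamma_a$.

### A.1 GAUSSIAN PARAMETRIZATION

Put $\eta=\varepsilon/10$, $n=|U_\eta|$, $q=\lceil\log_2(2n/\eta)\rceil\le C\Lambda$ and $\delta=\eta/(2q)$.

**Lemma A.2.** *For each $\mu\in\mathcal P(\mathcal K)$ there are a continuous map $\Gamma:\mathbb R^q\to\mathcal K$ and jointly distributed variables $Y\sim\mu$, $g\sim\gamma_q$ and $\kappa\ge0$ such that $\mathbb E\kappa\le2\eta$ and*
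$$d(Y,\Gamma(g'))\le\kappa+\|g-g'\|^2/\delta^2\qquad\text{for all }g'\in\mathbb R^q.$$

*Proof.* Move the mass of $\mu$ to the nearest grid points. Round each mass down to a multiple of $2^{-q}$ and put the remainder at the origin. The total cost in $W$ is at most $\eta/2+n2^{-q}\le\eta$. Hence there are points $a_\sigma$, indexed by $\sigma\in\{\pm1\}^q$, and a coupling of $Y\sim\mu$ with a uniform $\sigma$ such that $\mathbb E\,d(Y,a_\sigma)\le\eta$. Multiply the signs $\sigma_j$ by independent half-normal variables to obtain $g\sim\gamma_q$.

Let $\chi$ denote clipping to $[-1,1]$, and define
$$\Gamma(g')=\sum_{\omega\in\{\pm1\}^q}a_\omega\prod_{j=1}^q\frac{1+\omega_j\chi(g_j'/\delta)}2,\qquad \kappa=d(Y,a_\sigma)+\mathbf 1\{\min_j|g_j|<2\delta\}.$$
The value $\Gamma(g')$ is a convex combination of points of $\mathcal K$. The indicator has mean at most $4q\delta/\sqrt{2\pi}\le\eta$. If it vanishes and $\|g-g'\|\le\delta$, then $\Gamma(g')=a_\sigma$ and the inequality holds. Otherwise the right side of the inequality is at least 1. □

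### A.2 PROOF OF PROPOSITION 4.2

Set $S=\lceil m/(\eta\delta^2)\rceil\le C\varepsilon^{-3}\Lambda^2m$. Suppose $S\le\eta N$, and let $h$ have latent dimension at most $m$ and error at most $\tau$. Fix $\mathbf x\in\mathcal K^N$, put $\mu=\mu_{\mathbf x}$, and take $\Gamma$ from Lemma A.2.

**Step 1: find a large product fiber.** Let $T=\lfloor N/S\rfloor$. Form $T$ consecutive blocks of $S$ positions. Attach the remaining $N-TS<S$ positions to the last block and fix their elements at the origin. Let $\pi$ be the transcript of this splitting.

Applying $\Gamma$ at each free position and then applying $\pi$ gives a continuous map $(\mathbb R^{qS})^T\to\mathbb R^{mT}$. Its fibers are products over the blocks. Since $m\le qS$, Theorem A.1 provides a fiber $Z_1\times\dots\times Z_T$ with
$$\sum_{t=1}^T\mathbb E\operatorname{dist}(\mathbf g,Z_t)^2\le mT,\qquad\mathbf g\sim\gamma_{qS}.\tag{5}$$
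Here we used that the squared distance to a product is the sum of the squared distances to its factors.

Let $A_t\subseteq\mathcal K^S$ be the image of $Z_t$ under elementwise application of $\Gamma$. The predictor takes a single value $h_0$ on $A_1\times\dots\times A_T$, padded with the fixed elements.

**Step 2: bound the distance to the fiber.** Define $e_t(\mathbf y)=\inf_{\mathbf y'\in A_t}d(\mathbf y,\mathbf y')$, which is 1-Lipschitz for $d$. Take $S$ independent copies $(Y_i,g_i,\kappa_i)$ from Lemma A.2. Then $\mathbf Y\sim\mu^{\otimes S}$ and
$$e_t(\mathbf Y)\le\frac1S\sum_i\kappa_i+\frac{\operatorname{dist}(\mathbf g,Z_t)^2}{S\delta^2}.$$
By (5) and the choice of $S$,
$$\frac1T\sum_t\mathbb E\,e_t(\mathbf Y)\le2\eta+\frac m{S\delta^2}\le3\eta.\tag{6}$$

For arbitrary blocks $\mathbf y^1,\dots,\mathbf y^T\in\mathcal K^S$ we also have
$$\Big|F\Big(\frac1T\sum_t\mu_{\mathbf y^t}\Big)-h_0\Big|\le\tau+B\Big(\eta+\frac1T\sum_te_t(\mathbf y^t)\Big).\tag{7}$$
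To see this, move each block to a point of $A_t$ and append the fixed elements. The latter carry mass at most $\eta$. The target value of the resulting input is within $\tau$ of $h_0$. Taking the infimum over the chosen points gives (7).

**Step 3: repeat one subsample.** Put $\mathbf y^t=\mathbf Y$ for every $t$. By (6) and (7),
$$\mathbb E\,|F(\widehat\mu_S)-h_0|\le\tau+4\eta B.\tag{8}$$

**Step 4: shuffle the whole set.** Now let the $\mathbf y^t$ be the first $T$ blocks of length $S$ in a uniformly random permutation of $\mathbf x$. Each block is a sample without replacement. Such a sample can be generated from independent uniform indices by replacing each index that is already in use with a uniform unused one. Each position is replaced with probability at most $S/N\le\eta$. Therefore $\mathbb E\,e_t(\mathbf y^t)\le\mathbb E\,e_t(\mathbf Y)+\eta$.

Moreover, $\frac1T\sum_t\mu_{\mathbf y^t}$ is within $\eta$ of $\mu$ in total variation. Taking expectations in (7) gives
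$$|F(\mu)-h_0|\le\tau+6\eta B.\tag{9}$$
Adding (8) and (9) proves (2).

**Step 5: pass to all measures.** By (4), the left side of (2) is continuous in $\mu$. Along any sequence $N\to\infty$, every measure is a limit of $N$-point empirical measures. Since $S$ does not depend on $N$, the last claim follows. □

## B PROOF OF THE LATENT-DIMENSION UPPER BOUND

We reduce the target to linear tests, construct a sparsifying map, and realize it with ReLU networks.

In this appendix, $\eta=\varepsilon/3$, $U=U_\eta$ and $n=|U|$. Let $\Sigma$ be the simplex of probability vectors on $U$, and let $\Sigma_s$ consist of those with at most $s$ nonzero entries. Put $F_S(\mu)=\mathbb EF(\widehat\mu_S)$. By (4), $F_S$ is $B$-Lipschitz for $W$.

### B.1 REDUCTION TO LINEAR TESTS

For $\mathbf y\in U^{S-1}$ and $u\in U$, define
$$f_{\mathbf y}(u)=\frac SB\big(F(\mu_{(u,\mathbf y)})-F(\mu_{(0,\mathbf y)})\big).$$
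Stability gives $|f_{\mathbf y}|\le1$. The family $\mathcal T=\{\pm f_{\mathbf y}\}$ has at most $J=2n^{S-1}$ members. It defines the seminorm $\|w\|_{\mathcal T}=\max_{f\in\mathcal T}\langle f,w\rangle$.

**Lemma B.1.** *For $p,v\in\Sigma$, we have $|F_S(p)-F_S(v)|\le B\|p-v\|_{\mathcal T}$.*

*Proof.* Change the law of the $S$ draws from $v$ to $p$, one draw at a time. The entries of $p-v$ sum to zero, so the $i$-th change contributes $\frac BS\mathbb E\langle f_{\mathbf y},p-v\rangle$, where $\mathbf y\sim p^{\otimes(i-1)}\otimes v^{\otimes(S-i)}$. Sum these $S$ terms. □

### B.2 THE SPARSIFYING MAP

Set
$$\beta=\log(4n),\qquad\lambda=\frac\eta{2\beta},\qquad r=\Big\lceil\frac{2\beta}{\lambda^2}\Big\rceil,\qquad s=\lceil e^3(r\log J+1)\rceil.$$
Then $D+1\le s\le C\varepsilon^{-2}\Lambda^4S$.

**Lemma B.2** (Uniform isolation). *There is $\xi\in[0,\beta]^U$ such that, for every $f\in\operatorname{conv}\mathcal T$, the function $f+\lambda\xi$ is within $\lambda$ of its maximum at no more than $s$ points.*

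*Proof.* We may assume $s<n$.

**Step 1: discretize the convex hull.** Let $\mathcal G$ be the set of averages of $r$ members of $\mathcal T$, so $|\mathcal G|\le J^r$. Given $f\in\operatorname{conv}\mathcal T$, draw $r$ members independently with mean $f$. By Hoeffding's inequality, their average differs from $f$ by more than $\lambda$ at some point with probability at most $2ne^{-r\lambda^2/2}\le\frac12$. Thus some $g\in\mathcal G$ has $\|f-g\|_\infty\le\lambda$. It suffices to ensure that, for each $g\in\mathcal G$, the function $g+\lambda\xi$ is within $3\lambda$ of its maximum at no more than $s$ points.

**Step 2: perturb at random.** Let the $\xi_u$ be independent exponential variables of mean 1. Fix $g$ and put $w=g+\lambda\xi$. For every real $t$, memorylessness gives
$$\Pr(t<w_u\le t+3\lambda)\le(1-e^{-3})\Pr(w_u>t).\tag{10}$$
For $I\subset U$ with $|I|=s$, let $t_I=\max_{u\notin I}w_u$. Suppose more than $s$ entries are within $3\lambda$ of the maximum. Almost surely there are no ties, so the set $I$ of the $s$ largest entries satisfies $t_I<w_u\le t_I+3\lambda$ for all $u\in I$.

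For fixed $I$, condition on the entries outside $I$. By (10), this event has probability at most $(1-e^{-3})^s\Pr(w_u>t_I\text{ for all }u\in I)$. The events in the last expression are disjoint for different $I$. Hence $g$ fails with probability at most $(1-e^{-3})^s\le e^{-1}J^{-r}$.

**Step 3: take a union bound.** Some $g\in\mathcal G$ fails with probability at most $e^{-1}$. Also $\Pr(\max_u\xi_u>\beta)\le\frac14$. These probabilities sum to less than 1. □

Fix such a $\xi$ and define, for $p,v\in\Sigma$,
$$\Psi(v)=\lambda\sum_u(\beta-\xi_u)v_u+\frac\lambda2\|v\|_2^2,\qquad\Pi(p)=\arg\min_{v\in\Sigma}\big\{\|p-v\|_{\mathcal T}+\Psi(v)\big\}.$$
The potential $\Psi$ is strictly convex and takes values in $[0,\eta]$. In particular, the minimizer is unique.

**Lemma B.3.** *The map $\Pi$ takes values in $\Sigma_s$, its graph is a finite union of polytopes, and*
$$\|p-\Pi(p)\|_{\mathcal T}+\Psi(\Pi(p))\le\Psi(p).\tag{11}$$

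*Proof.* Comparing the minimizer with $v=p$ gives (11). By first-order optimality, a point $v\in\Sigma$ equals $\Pi(p)$ if and only if there is a probability vector $\alpha$ on $\mathcal T$ such that

- $\alpha$ is supported on maximizers of $f\mapsto\langle f,p-v\rangle$, and
- $v$ is supported on maximizers of $u\mapsto\bar f(u)+\lambda\xi_u-\lambda v_u$, where $\bar f=\sum_f\alpha_ff$.

Since $0\le v_u\le1$, the function $\bar f+\lambda\xi$ is within $\lambda$ of its maximum on the support of $v$. Lemma B.2 gives $v\in\Sigma_s$.

Once sets containing the two supports are prescribed and required to consist of maximizers, the conditions become linear equations and weak inequalities in $(p,v,\alpha)$. The graph is the union of the projections of these finitely many polytopes. □

### B.3 PROOF OF PROPOSITION 4.3

**Step 1: encode the elements.** We use a piecewise-linear version of the soft histogram of Anonymous (2026). Take the Freudenthal triangulation of the grid, and let $\psi(x)\in\Sigma_{D+1}$ be the barycentric coordinates of $x$. The support of $\psi(x)$ lies within $d$-distance $\eta$ of $x$. With $p_t=\frac1t\sum_{i\le t}\psi(x_i)$, we therefore have $W(p_N,\mu_{\mathbf x})\le\eta$.

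**Step 2: control the accumulated error.** Define
$$v_0=0,\qquad\tilde v_t=(1-\tfrac1t)v_{t-1}+\tfrac1t\psi(x_t)\in\Sigma_{2s},\qquad v_t=\Pi(\tilde v_t)\in\Sigma_s.$$
We claim that, for all $t\ge1$,
$$\|p_t-v_t\|_{\mathcal T}+\Psi(v_t)\le\eta.\tag{12}$$
By (11) and the triangle inequality, the left side is at most $\|p_t-\tilde v_t\|_{\mathcal T}+\Psi(\tilde v_t)$. For $t=1$ this equals $\Psi(\psi(x_1))\le\eta$. For $t>1$, convexity and induction bound it by
$$(1-\tfrac1t)\big(\|p_{t-1}-v_{t-1}\|_{\mathcal T}+\Psi(v_{t-1})\big)+\tfrac1t\Psi(\psi(x_t))\le\eta.$$
This proves (12). Step 1 and Lemma B.1 now give $|F_S(v_N)-F_S(\mu_{\mathbf x})|\le2\eta B$.

**Step 3: compress the state.** Let $m=4s$, and let $A$ be an $m\times n$ Vandermonde matrix with distinct nodes. Any set of at most $m$ columns is independent, so $A$ is injective on $\Sigma_{2s}$. Define $\phi=A\psi$, and define $R(Ap)=A\Pi(p)$ for $p\in\Sigma_{2s}$. The recurrence (3) then has $z_t=Av_t$.

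**Step 4: realize the maps.** The graphs of $\phi$ and $R$ are finite unions of polytopes. Both maps are therefore continuous and piecewise affine on compact polyhedra.

Such a map extends to a continuous piecewise-affine map on the whole space, with finitely many pieces. Indeed, triangulate a larger cube so that the domain is an interior subcomplex on whose simplices the map is affine. Assign zero to all other vertices, interpolate, and extend by zero outside the cube. Every continuous piecewise-affine function with finitely many pieces is exactly a finite ReLU network (Arora et al., 2018, Theorem 2.1). So $\phi$ and $R$ are realized without error.

Finally, $Av\mapsto F_S(v)$ is continuous on the compact set $A\Sigma_s$. Choose a ReLU network $\rho$ within $\eta B$ of it on this set. The total error is at most $3\eta B=\varepsilon B$. □

## C PROOFS OF THE EXACT-INVARIANCE RESULTS

Fix an invariant recurrence of dimension $m$. Let $E(X)$ be its final state on a finite multiset $X$. Write $X\sim Y$ if $|X|=|Y|$ and $E(X)=E(Y)$. Reading $Z$ last shows that $X\sim Y$ implies $X+Z\sim Y+Z$. Applying this twice gives
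$$X\sim Y,\quad X'\sim Y'\quad\Longrightarrow\quad X+X'\sim Y+Y'.\tag{13}$$
For $u:\mathcal K\to\mathbb R$, put $u(X)=\sum_{x\in X}u(x)$, counting multiplicity. Let $V$ be the space of all *bounded* functions $u$ such that $X\sim Y$ implies $u(X)=u(Y)$. It contains the constants.

### C.1 THE ADDITIVE STATISTICS OF A RECURRENCE

A map on $[0,1]^j$ *separates faces* if, for each $i$, the faces $t_i=0$ and $t_i=1$ have disjoint images. The next lemma is a classical form of Lebesgue's covering theorem.

**Lemma C.1.** *No continuous map $Q:[0,1]^{m+1}\to\mathbb R^m$ separates faces.*

*Proof.* Suppose that $Q$ does. Let $A_i^0,A_i^1$ be the images of the $i$-th pair of faces, and put $g_i(z)=\operatorname{dist}(z,A_i^0)-\operatorname{dist}(z,A_i^1)$. For some $\gamma>0$, each $g_i\circ Q$ is at most $-\gamma$ on one face and at least $\gamma$ on the opposite face. By the Poincaré–Miranda theorem, the image of $g\circ Q$ contains $[-\gamma,\gamma]^{m+1}$. But $g:\mathbb R^m\to\mathbb R^{m+1}$ is Lipschitz, so its image has measure zero. □

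**Lemma C.2** (Automatic continuity). *Every $u\in V$ is continuous.*

*Proof.* Suppose there are a point $a$ and $\gamma>0$ such that $|u(y)-u(a)|\ge\gamma$ for points $y$ arbitrarily close to $a$. Let $b=\sup u-\inf u$. Choose positive integers $n_1,\dots,n_{m+1}$ with $n_j\gamma>b\sum_{i<j}n_i$. Let $H(w_1,\dots,w_{m+1})$ be the state of the multiset with $n_j$ copies of each $w_j$. The map $H$ is uniformly continuous on $\mathcal K^{m+1}$.

We choose $y_1,y_2,\dots$ inductively so that
$$Q_j(t_1,\dots,t_j)=H\big(a+t_1(y_1-a),\dots,a+t_j(y_j-a),a,\dots,a\big)$$
separates faces. Under $Q_{j-1}$, the images of opposite faces are compact and disjoint, so they are a positive distance apart. These pairs stay separated under $Q_j$ if $y_j$ is close enough to $a$. Choose such a $y_j$ with $|u(y_j)-u(a)|\ge\gamma$.

Now take one multiset from the face $t_j=0$ and one from the face $t_j=1$. Their $u$-sums differ by at least $n_j\gamma-b\sum_{i<j}n_i>0$, so their states differ. Thus $Q_j$ separates faces. At $j=m+1$ this contradicts Lemma C.1. □

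**Lemma C.3.** *The space $V$ has dimension at most $m+1$.*

*Proof.* Otherwise there are $u_1,\dots,u_{m+1}\in V$ and points $a_1,\dots,a_{m+1}$ with $u_i(0)=0$ and $u_i(a_j)=\mathbf 1\{i=j\}$. Let $b=\max_i\|u_i\|_\infty$, and take an integer $M>2mb$. For $t\in[0,1]^{m+1}$, let $X(t)$ consist of the points
$$\min\{1,\max\{0,Mt_j-k\}\}\,a_j,\qquad1\le j\le m+1,\quad0\le k<M.$$
For each $j$, all but at most one of these points lie in $\{0,a_j\}$. Therefore $u_i(X(t))\le mb$ when $t_i=0$, and $u_i(X(t))\ge M-mb>mb$ when $t_i=1$. So $t\mapsto E(X(t))$ separates faces, contradicting Lemma C.1. □

### C.2 PROOF OF THEOREM 5.1

By Lemmas C.2 and C.3, $V$ is spanned by $1$ and the coordinates of a continuous map $\phi:\mathcal K\to\mathbb R^m$. Write $\bar\phi(\mu)=\int\phi\,d\mu$.

Let $\mathcal C\subseteq\mathcal P(\mathcal K)^2$ be the closure of the set of pairs $(\mu_X,\mu_Y)$ with $X\sim Y$ nonempty. By (13), this set of pairs is closed under rational convex combinations, so $\mathcal C$ is compact and convex. Equivalent multisets receive the same prediction. By continuity of $F$, we get $|F(\mu)-F(\nu)|\le2\tau$ on $\mathcal C$.

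We claim that $\bar\phi(\mu)=\bar\phi(\nu)$ implies $(\mu,\nu)\in\mathcal C$.

**Step 1: separate.** Suppose that $\bar\phi(\mu)=\bar\phi(\nu)$ and $(\mu,\nu)\notin\mathcal C$. Apply the separation theorem in the weak-* topology, absorbing the separating constant into one of the functions. This gives continuous $f,g$ with
$$\int f\,d\mu>\int g\,d\nu,\qquad f(X)\le g(Y)\quad\text{whenever }X\sim Y.\tag{14}$$
Taking $X=Y$ to be a singleton shows $f\le g$.

**Step 2: place an element of $V$ between $f$ and $g$.** On finitely supported real signed measures $\omega$, define the sublinear functional
$$P(\omega)=\sum_x\max\{\omega_xf(x),\omega_xg(x)\}=g(\omega_+)-f(\omega_-).$$
By (13), the set $\mathcal H=\{Y-X:X\sim Y\}$ is an additive group. Take $\omega=Y-X$ with $X\sim Y$. Write $X=\omega_-+Z$ and $Y=\omega_++Z$, where $Z$ is their common part. Replacing one copy at a time gives $j\omega_-+Z\sim j\omega_++Z$ for every $j\ge1$. By (14),
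$$jf(\omega_-)+f(Z)\le jg(\omega_+)+g(Z).$$
Dividing by $j$ and letting $j\to\infty$ yields $P(\omega)\ge0$.

By homogeneity, $P\ge0$ on the rational span of $\mathcal H$. By continuity on finite-dimensional subspaces, $P\ge0$ on its real span. The Hahn–Banach theorem therefore extends the zero functional on this span to a linear functional $L\le P$.

Put $u(x)=L(\delta_x)$. Evaluating $L\le P$ at $\pm\delta_x$ gives $f\le u\le g$. Thus $u$ is bounded, and $u\in V$ because $L$ vanishes on $\mathcal H$. Hence $u$ is an affine function of $\phi$, and
$$\int f\,d\mu\le\int u\,d\mu=\int u\,d\nu\le\int g\,d\nu.$$
This contradicts (14) and proves the claim.

**Step 3: construct the decoder.** The pairs with $F(\mu)-F(\nu)\ge2\tau'$ form a compact set. By the claim, $\bar\phi(\mu)\ne\bar\phi(\nu)$ on this set. Since $F$ is bounded, there is a finite $M\ge0$ with
$$F(\mu)-F(\nu)\le2\tau'+M\|\bar\phi(\mu)-\bar\phi(\nu)\|\qquad\text{for all }\mu,\nu.$$
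Define the Lipschitz function
$$\rho(z)=\tau'+\min_\nu\big\{F(\nu)+M\|z-\bar\phi(\nu)\|\big\}.$$
Taking $\nu=\mu$ gives $\rho(\bar\phi(\mu))\le F(\mu)+\tau'$. The preceding inequality gives $\rho(\bar\phi(\mu))\ge F(\mu)-\tau'$. □

### C.3 PROOF OF THEOREM 5.2

Let $U=\{0,1\}^D$ and $n=2^D$, and let $\sigma$ be the uniform measure on $U$.

**Step 1: choose the target.** We count sign patterns as in Alon et al. (1985). By Warren (1968), $M$ real polynomials of degree at most 2 in $k\le M$ variables realize at most $(8eM/k)^k$ sign patterns in $\{\pm1\}^M$. Apply this to the entries of the product of an $n\times r$ matrix and an $r\times n$ matrix, with $r=\lceil cn\rceil+1$. For small $c$ and large $n$, there are at most $(4en/r)^{2nr}\le e^{n^2/16}$ patterns. A small perturbation of the factors removes zero entries without changing the other signs.

Choose the entries $a_\theta(u)\in\{\pm1\}$ independently and uniformly, for $1\le\theta\le n$ and $u\in U$. By Hoeffding's inequality, a fixed pattern matches at least $3/4$ of them with probability at most $e^{-n^2/8}$. The same inequality controls the row means. For large $D$ we can therefore fix the entries so that

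- (a) no real matrix of rank at most $r$ has the same strict sign in at least $3/4$ of the entries, and
- (b) $|\int a_\theta\,d\sigma|\le0.01$ for every $\theta$.

Distinct points of $U$ are at distance at least 1. Each row thus extends to a 2-Lipschitz function $\mathcal K\to[-1,1]$, and $F$ satisfies Assumption 1 with $L_F=2$.

**Step 2: prove the upper bound.** The maximal inequality for bounded independent variables gives
$$\mathbb E|F(\widehat\mu_S)-F(\mu)|\le\mathbb E\max_\theta\Big|\int a_\theta\,d(\widehat\mu_S-\mu)\Big|\le\sqrt{2\log(2n)/S}.$$
This is at most $1/20$ for some $S=\mathcal O(D)$. Proposition 4.3 with $\varepsilon=1/(40\sqrt D)$ proves the first claim.

**Step 3: prove the lower bound.** By Theorem 5.1, it suffices to treat mean-pooling stacks of total width $m$ and error at most $0.11$. Such a stack computes
$$w_j=\int\phi_j(x,w_1,\dots,w_{j-1})\,d\mu(x)$$
for continuous maps $\phi_j$. Its output is continuous in $\mu$, so the error bound holds on all of $\mathcal P(\mathcal K)$.

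Freeze the $w_j$ at their values for $\mu=\sigma$. Let $V_0\subseteq\mathbb R^U$ be spanned by $1$ and the $m$ coordinates of the frozen maps $\phi_j$. Let $\mu$ be a probability measure on $U$ that agrees with $\sigma$ on $V_0$. Induction over the layers shows that $\mu$ and $\sigma$ receive the same output. By (b),
$$\int a_\theta\,d\mu\le F(\mu)\le F(\sigma)+0.22\le0.23.$$
Linear programming duality now gives $g_\theta\in V_0$ with $g_\theta\ge a_\theta$ on $U$ and $\int g_\theta\,d\sigma\le0.23$. Using (b) again, $\int(g_\theta-a_\theta)\,d\sigma\le0.24$.

Wherever $g_\theta$ fails to have the strict sign of $a_\theta$, the nonnegative difference $g_\theta-a_\theta$ is at least 1. So the matrix $(g_\theta(u))$ has the correct sign in at least $76\%$ of its entries. Its rank is at most $m+1$. Property (a) gives $m+1>r$, and hence $m\ge c\,2^D$. □

## D AUXILIARY PROOF

*Proof of Proposition 3.3.* Fix a splitting into $T$ blocks. For each layer $j$ and each block, record one vector in $\mathbb R^{m_j}$. In a pooling layer, record the sum or maximum of the features over the block. In a scan layer, record the state on leaving the block. These records form a continuous map $\pi$ into $\mathbb R^{mT}$. They determine every $w_j$, and hence the output.

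Fix a value $\zeta$ of $\pi$. A block can run the stack on its own elements by reading all pooled vectors and incoming states from $\zeta$. Let $P_t$ be the set of contents of block $t$ for which this run reproduces that block's records in $\zeta$.

If $\pi(\mathbf x)=\zeta$, then every block lies in its $P_t$. Conversely, suppose every block lies in its $P_t$. Use induction over the layers and, within a scan, over the blocks in scan order. At each stage the values read from $\zeta$ are the true ones, so $\pi(\mathbf x)=\zeta$. Therefore $\pi^{-1}(\zeta)=P_1\times\dots\times P_T$. □
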